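# On the uniform complete convergence of kernel regression estimates over the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a positive, uniformly continuous density on $\mathbb R^k$. Let $Y$ be bounded, and let $m(x)=E(Y\mid X=x)$ be continuous with a limit at infinity. The estimate

$$\hat m_n(x)=\frac{\sum_{i=1}^n Y_i\,W\!\left(\frac{x_1-X_{i1}}{b_1(n)},\dots,\frac{x_k-X_{ik}}{b_k(n)}\right)}{\sum_{i=1}^n W\!\left(\frac{x_1-X_{i1}}{b_1(n)},\dots,\frac{x_k-X_{ik}}{b_k(n)}\right)}$$

is studied for weight functions $W$ which are nonincreasing functions of the $\ell^1$, $\ell^2$ or $\ell^\infty$ norm. Bandwidths $b_j(n)\to0$ which make $\hat m_n$ converge to $m$ uniformly on all of $\mathbb R^k$, for every such $Y$, exist if and only if $W$ decreases at an exponential rate and $X$ has all exponential moments.

For $W$ of the order of $e^{-\|x\|}$ and bandwidths satisfying a regularity condition, an explicit function $N$ decides the mode of convergence. Convergence holds in probability, with probability one, or completely exactly when $nP[N(X)>n]\to0$, $EN(X)<\infty$, or $EN^2(X)<\infty$. For the standard normal density, the Euclidean norm and $b_j(n)=c(\log n)^{-1/2}$, convergence with probability one holds exactly for $c>2^{-1/2}$, and complete convergence exactly for $c>1+2^{-1/2}$.

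*Key words and phrases:* Regression estimate, unbounded support, weight function, bandwidth sequences, complete convergence.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X=(X^{(1)},\dots,X^{(k)})$ has density $f$. The estimate of Nadaraya [16] and Watson [18] for $m(x)=E(Y\mid X=x)$, with a separate bandwidth for each coordinate, is

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK_n(x-X_i)}{\sum_{i=1}^nK_n(x-X_i)},\qquad K_n(x)=W\Big(\frac{x_1}{b_1(n)},\dots,\frac{x_k}{b_k(n)}\Big),\tag{1.1}$$

where $0/0=0$. Cheng and Taylor [5] measure its error by

$$\|\hat m_n-m\|_\infty=\sup_{x\in\mathbb R^k}|\hat m_n(x)-m(x)|.\tag{1.2}$$

For the density estimate they obtain complete convergence uniformly on $\mathbb R^k$, assuming of the tail of $X$ only a moment of some positive order. Their theorem for $\hat m_n$, however, concerns a rectangle on which $f$ is bounded away from zero.

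Restrictions of this kind are usual. Nadaraya [17], Devroye [7], Mack and Silverman [15] and Einmahl and Mason [8] work on bounded sets. Hansen [11] allows expanding balls on which the infimum of $f$ tends to zero slowly enough. The weighted results of Giné, Koltchinskii and Zinn [10] cover the whole space, but they concern density estimates.

This paper asks whether (1.2) itself can tend to zero, and if so for which weight functions, densities and bandwidths. Theorem 1 identifies the weight functions and the densities. Theorem 2 identifies the bandwidths, among nonincreasing sequences with $nb_1(n)\cdots b_k(n)\ge n^\delta$. Theorem 3 gives exact criteria for the three modes of convergence, for weight functions of Laplace order and regular bandwidths. These criteria have the form of Feller's weak law, Kolmogorov's strong law, and the theorem of Hsu and Robbins [12] and Erdős [9]. Section 3 treats the normal density and relates the results to earlier work on sums of random exponentials.

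The following assumptions are made throughout.

* **(A1)** The density $f$ is uniformly continuous, hence bounded, and is positive everywhere.
* **(A2)** $W(x)=w(\|x\|)$, where $\|\cdot\|$ is the $\ell^1$, $\ell^2$ or $\ell^\infty$ norm, $w$ is nonincreasing, $w(0)=1$, and $w(t)\to0$ as $t\to\infty$. A constant factor in $W$ does not affect (1.1).
* **(A3)** Each $b_j(n)$ is positive and tends to zero.

Write $\|x\|_n=\|(x_1/b_1(n),\dots,x_k/b_k(n))\|$, so that $K_n(x)=w(\|x\|_n)$, and let $B_R=\{x:\|x\|\le R\}$. The probability space is taken complete, so that the suprema below are measurable.

A finite sample carries no information about $m$ far beyond its range, so some condition at infinity is needed. A response $Y$ is called *admissible* if it is bounded and $m$ is continuous with a limit as $\|x\|\to\infty$.

**DEFINITION.** The triple $(W,f,b)$ is *weakly*, *strongly* or *completely consistent* if, for every admissible $Y$, the error (1.2) tends to zero in probability, with probability one, or completely. The last means that $\sum_nP[\|\hat m_n-m\|_\infty>\varepsilon]<\infty$ for all $\varepsilon>0$.

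**DEFINITION.** The weight function is of *exponential type*, with exponents $0<\alpha\le A$, if $w>0$ and there is a constant $C_0$ such that

$$C_0^{-1}e^{-As}\le\frac{w(t+s)}{w(t)}\le C_0e^{-\alpha s}\qquad\text{for all }s,t\ge0.\tag{1.3}$$

The criteria will be expressed through the functions

$$g_{n,\lambda}(y)=E\exp(-\lambda\|y-X\|_n).\tag{1.4}$$

One inequality for empirical measures is needed. Let $\mathcal F$ consist of the sets $B\times(s,\infty)\subset\mathbb R^{k+1}$, where $B$ is obtained from an open or closed ball by translation and by rescaling the coordinates. Each such $B$ is an ellipsoid or an intersection of at most $2^k$ half-spaces. Hence $\mathcal F$ has a finite Vapnik–Chervonenkis dimension $V$. For a Borel set $U\subset\mathbb R^k$ and $F\in\mathcal F$ put

$$p_U(F)=P[(X,Y)\in F,\ X\in U],\qquad Z_{n,U}(F)=n\{\hat p_U(F)-p_U(F)\},$$

where $\hat p_U(F)$ is the corresponding relative frequency among the first $n$ observations.

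The relative deviation inequalities of Vapnik and Chervonenkis (see [3], Theorem 5.1) give the following. Outside an event of probability at most $8(2n+1)^Ve^{-ns^2/4}$, one has $|\hat p_U-p_U|\le s\max(p_U,\hat p_U)^{1/2}$ on $\mathcal F$. Take $ns^2=\eta t$ with $0<\eta\le1$ and $t>0$. Then $|Z_{n,U}|\le\frac\eta2(np_U+|Z_{n,U}|)+\frac t2$. Thus, for any distribution of $(X,Y)$,

$$P\big[\,|Z_{n,U}(F)|>\eta np_U(F)+t\ \text{ for some }F\in\mathcal F\,\big]\le8(2n+1)^Ve^{-\eta t/4}.\tag{1.5}$$

## 2. Main results

The first three lemmas give necessary conditions. Each counterexample in their proofs has a joint density for $(X,Y)$, as required in [5].

**LEMMA 1.** *If $(W,f,b)$ is weakly consistent, then $W$ is of exponential type.*

PROOF. If $w$ vanishes somewhere, then $\hat m_n(x)=0$ for large $\|x\|$. Consistency then fails for $Y$ uniform on $[0,2]$ and independent of $X$. Hence $w>0$.

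Fix $n\ge2$, and let $(X_*,Y_*)$ be the observation with the largest first coordinate. Put $x(t)=X_*+tb_1(n)e_1$ for $t\ge0$, where $e_1$ is the first unit vector. With probability one there are numbers $0<s_1\le s_2$, depending on the sample but not on $t$, such that

$$\|x(t)-X_*\|_n=t,\qquad t+s_1\le\|x(t)-X_i\|_n\le t+s_2\quad(X_i\ne X_*).\tag{2.1}$$

The lower bound comes from the first coordinate, and the upper bound from the triangle inequality.

Suppose that $\inf_tw(t+1)/w(t)=0$. Then $\inf_tw(t+s)/w(t)=0$ for every $s>0$, since a positive lower bound for one $s$ could be iterated. By (2.1), $\hat m_n(x(t))$ comes arbitrarily close to $Y_*$. For $Y$ uniform on $[-1,1]$ and independent of $X$, this gives $\|\hat m_n-m\|_\infty\ge|Y_*|$, contrary to consistency. So the infimum is positive, and iteration gives the lower bound in (1.3).

Next suppose that $\sup_tw(t+s)/w(t)=1$ for every $s$. By (2.1), $\hat m_n(x(t))$ comes arbitrarily close to the sample mean $\bar Y_n$. Let $Y$ be the sum of $e^{-\|X\|}$ and an independent uniform variable on $[-1,1]$. Then, with probability one,

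$$\|\hat m_n-m\|_\infty\ge\bar Y_n-\exp\big(-\max_{i\le n}X_{i1}\big)\to Ee^{-\|X\|}>0.$$

Hence the supremum is less than one for some $s$, and iteration gives the upper bound in (1.3). ∎

**LEMMA 2.** *Let $W$ satisfy (1.3), let $\theta>0$, and put $\pi_n=P[ng_{n,\alpha}(X)\le\theta]$. Weak, strong and complete consistency imply, respectively,*

$$n\pi_n\to0,\qquad\sum_n\pi_n<\infty,\qquad\sum_nn\pi_n<\infty.$$

PROOF. Put

$$D_{ni}=\sum_{r\le n}K_n(X_i-X_r),\qquad M=1+4C_0\theta,\qquad \Omega_n=\big[\min_{i\le n}D_{ni}\le M\big].$$

Let $Y$ be uniform on $[-1,1]$ and independent of $X$. Given $X_1,X_2,\dots$, the variable $\hat m_n(X_i)$ is the sum of $Y_i/D_{ni}$ and an independent symmetric variable. Therefore

$$P\big[\|\hat m_n\|_\infty\ge1/(2M)\,\big|\,X_1,X_2,\dots\big]\ge\tfrac14\qquad\text{on }\Omega_n.$$

The three kinds of consistency thus imply, respectively,

$$P(\Omega_n)\to0,\qquad P(\Omega_n\text{ i.o.})=0,\qquad\sum_nP(\Omega_n)<\infty.\tag{2.2}$$

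For the second statement, the inequality $P(\limsup E_n)\ge\limsup P(E_n)$ is applied conditionally on $X_1,X_2,\dots$.

Since $K_n(x)\le C_0e^{-\alpha\|x\|_n}$, Markov's inequality gives

$$P[D_{ni}>M\mid X_i=y]\le\tfrac14\qquad\text{whenever }ng_{n,\alpha}(y)\le\theta.\tag{2.3}$$

Choose a subset of $\{ng_{n,\alpha}\le\theta\}$ of probability $p=\min(\pi_n,1/n)$. By (2.3),

$$P(\Omega_n)\ge1-(1-p)^n-np/4\ge np/4.$$

With (2.2), this proves the first and third assertions.

For the second, let $\Gamma_n=[ng_{n,\alpha}(X_n)\le\theta,\ D_{nn}\le M]\subset\Omega_n$. Then $\frac34\pi_n\le P(\Gamma_n)\le\pi_n$, and $P(\Gamma_n\cap\Gamma_r)\le\pi_n\pi_r$ for $n\ne r$. If $\sum\pi_n=\infty$, the lemma of Kochen and Stone [13] yields

$$P(\Gamma_n\text{ i.o.})\ge\limsup_n\frac{\big(\sum_{i\le n}P(\Gamma_i)\big)^2}{\sum_{i,r\le n}P(\Gamma_i\cap\Gamma_r)}\ge\frac9{16},$$

which contradicts (2.2). ∎

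**LEMMA 3.** *If $(W,f,b)$ is weakly consistent, then $Ee^{t\|X\|}<\infty$ for all $t$, and*

$$\sum_{i=1}^\infty\ \sup_{n\ge2^i}b_j(n)=\infty,\qquad j=1,\dots,k.\tag{2.4}$$

PROOF. By Lemma 1, (1.3) holds. Fix $j$, and put $\bar b_i=\sup_{n\ge2^i}b_j(n)$ and $a=(\log4)/\alpha$. Define $0=u_0<u_1<\cdots$ by $P[|X^{(j)}|>u_l]=2^{-l}$. It will be shown that

$$v_l=u_l-a(\bar b_1+\dots+\bar b_l)$$

is bounded above.

If it is not, there are infinitely many $l$ with $v_l\ge v_i$ for all $i\le l$. For such $l$ and $n=2^l$,

$$u_l-u_i\ge a(l-i)b_j(n),\qquad i\le l.$$

Let $|y_j|>u_l$, and split the expectation (1.4) according to the value of $|X^{(j)}|$. This gives

$$ng_{n,\alpha}(y)\le2^l\Big(2^{-l}+\sum_{i=1}^l2^{-i}e^{-\alpha(u_l-u_i)/b_j(n)}\Big)\le1+\sum_{i=1}^l2^{-(l-i)}\le3.$$

Thus $nP[ng_{n,\alpha}(X)\le3]\ge1$ for infinitely many $n$, contrary to Lemma 2.

So $v_l$ is bounded above. Since $f>0$, one has $u_l\to\infty$, and (2.4) follows. Since $\bar b_i\to0$, one also has $u_l=o(l)$. Hence $E\exp(t|X^{(j)}|)\le\sum_i2^{-i}e^{tu_i}<\infty$ for every $t>0$ and every $j$. ∎

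For the sufficient conditions, the estimate is centered at a truncated mean. If $P[X\in T]>0$, put

$$G_n^T(x)=\int_TK_n(x-y)f(y)\,dy,\qquad Q^T_{n,x}(dy)=\frac{K_n(x-y)f(y)1_T(y)\,dy}{G^T_n(x)},\qquad m_n^T(x)=\int m\,dQ^T_{n,x}.$$

**LEMMA 4.** *Let $W$ satisfy (1.3) and let $Y$ be admissible. If every ball is contained in $T_n$ for all large $n$, then $\|m_n^{T_n}-m\|_\infty\to0$.*

PROOF. Put $b^*=\max_jb_j(n)$ and $H(R)=\max_{B_{2R}}f/\min_{B_{2R}}f$. The first step is the bound

$$Q^T_{n,x}(B_R)\le2^kC_0H(R)\,e^{-\alpha R/(2b^*)}\qquad\text{if }B_{2R}\subset T\text{ and }\|x\|>2R.\tag{2.5}$$

Let $s=R/\|x\|<\frac12$, and map $y\in B_R$ to $y'=y+s(x-y)\in B_{2R}$. Then

$$\|x-y\|_n-\|x-y'\|_n=s\|x-y\|_n\ge R/(2b^*).$$

Hence $K_n(x-y)f(y)\le C_0H(R)e^{-\alpha R/(2b^*)}K_n(x-y')f(y')$. The map has Jacobian $(1-s)^k\ge2^{-k}$, so integration gives (2.5).

Given $\varepsilon>0$, choose $R$ so that $m$ is within $\varepsilon$ of its limit outside $B_R$. By (2.5), $|m_n^{T_n}(x)-m(x)|\le2\varepsilon+o(1)$ uniformly for $\|x\|>2R$.

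Now let $\|x\|\le2R$ and $0<\delta<R$. As soon as $B_{3R}\subset T_n$, a change of variables gives

$$Q^{T_n}_{n,x}\{y:\|y-x\|>\delta\}\le\frac{\sup f}{\min_{B_{3R}}f}\cdot\frac{\int_{\|z\|>\delta/b^*}W(z)\,dz}{\int_{\|z\|\le\delta/b^*}W(z)\,dz}.$$

The right side tends to zero, and the uniform continuity of $m$ completes the proof. ∎

The estimate commutes with affine changes of $Y$. In the rest of this section it is therefore assumed that $0\le Y\le1$.

**LEMMA 5.** *Let $W$ satisfy (1.3). Let $T$ be a finite disjoint union of Borel sets $U_i$, with $nP[X\notin T]\le\frac12$ and $ng_{n,A}\ge\Lambda_i\ge1$ on $U_i$. Suppose that $X_1,\dots,X_n\in T$, and that*

$$|Z_{n,U_i}(F)|\le a\,np_{U_i}(F)+t_i\qquad\text{for all }i\text{ and all }F\in\mathcal F.$$

*Then $\|\hat m_n-m_n^T\|_\infty\le2a+4C_0\sum_it_i/\Lambda_i$.*

PROOF. Fix $x$. The triangle inequality and (1.3) give

$$K_n(x-z)\ge C_0^{-1}e^{-A\|y-z\|_n}K_n(x-y).$$

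Integrate against $f(z)\,dz$ over $T$. For $y\in U_i$ the result is $nG_n^T(x)\ge C_0^{-1}(\Lambda_i-\frac12)K_n(x-y)$. Therefore

$$K_n(x-y)\le h_i:=2C_0\,nG_n^T(x)/\Lambda_i,\qquad y\in U_i.$$

For $\xi=Y$ or $\xi=1$ it follows that

$$\xi K_n(x-X)1_{U_i}(X)=\int_0^{h_i}\!\!\int_0^11[K_n(x-X)>u,\ \xi>s,\ X\in U_i]\,ds\,du.$$

Each event in the integrand has the form $[(X,Y)\in F,\ X\in U_i]$ with $F\in\mathcal F$. Integrating the hypothesis and summing over $i$ gives

$$\Big|\sum_{r=1}^n\xi_rK_n(x-X_r)-nE\,\xi K_n(x-X)1_T(X)\Big|\le\varepsilon\,nG_n^T(x),\qquad\varepsilon=a+2C_0\sum_i\frac{t_i}{\Lambda_i}.$$

Thus $\hat m_n(x)=\zeta_1/\zeta_2$, where $|\zeta_1-m_n^T(x)|\le\varepsilon$ and $|\zeta_2-1|\le\varepsilon$. Finally, $|\hat m_n(x)-\zeta_1|=\hat m_n(x)|1-\zeta_2|\le\varepsilon$. ∎

**LEMMA 6.** *Let $W$ satisfy (1.3). Suppose that $\sum_nnP[X\notin T_n]<\infty$, and that $ng_{n,A}\ge n^{3\delta}$ on $T_n$ for some $\delta>0$ and all large $n$. Then*

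$$\sum_nP\big[\|\hat m_n-m_n^{T_n}\|_\infty>(2+4C_0)n^{-\delta}\big]<\infty.$$

*If also every ball lies in $T_n$ for all large $n$, then $(W,f,b)$ is completely consistent.*

PROOF. Apply (1.5) with $U=T_n$, $\eta=n^{-\delta}$ and $t=n^{2\delta}$, and then Lemma 5 with the single set $T_n$. For large $n$, the $n$th term of the series is at most

$$nP[X\notin T_n]+8(2n+1)^V\exp(-n^\delta/4).$$

The last assertion follows from Lemma 4. ∎

The weight functions and densities can now be identified.

**THEOREM 1.** *Under (A1) and (A2), the following are equivalent.*

*(i) The triple $(W,f,b)$ is weakly consistent for some bandwidths tending to zero.*

*(ii) It is completely consistent for some bandwidths tending to zero.*

*(iii) $W$ is of exponential type, and $\int e^{t\|x\|}f(x)\,dx<\infty$ for every $t$.*

PROOF. Clearly (ii) implies (i), and (i) implies (iii) by Lemmas 1 and 3.

Assume (iii). For $n\ge2$ define $r_n$ by $P[\|X\|>r_n]=n^{-3}$. Then $r_n\to\infty$ and $r_n=o(\log n)$. Take $T_n=B_{r_n}$ and $b_j(n)=4Ar_n/\log n$. On $T_n$,

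$$ng_{n,A}\ge n(1-n^{-3})\exp(-2Ar_n/b_1(n))\ge\tfrac12n^{1/2},$$

and Lemma 6 gives (ii). ∎

In the next theorem the bandwidths are given and the density is sought.

**THEOREM 2.** *Let $W$ satisfy (A2) and be of exponential type. Let each $b_j(n)$ be nonincreasing and tend to zero, with $nb_1(n)\cdots b_k(n)\ge n^\delta$ for some $\delta>0$ and all large $n$. There is a density satisfying (A1) for which $(W,f,b)$ is consistent, in any one of the three senses, if and only if*

$$\sum_n\frac{b_j(n)}n=\infty,\qquad j=1,\dots,k.\tag{2.6}$$

PROOF. For monotone sequences (2.6) is equivalent to (2.4), so it is necessary.

Assume (2.6). Choose a positive integer $J$ and $\varepsilon>0$ with $1/J+3Ak\varepsilon/\log2<\delta/2$. For $l\ge1$ put

$$a_j(l)=\varepsilon\sum_{i=1}^lb_j(2^{Ji}),\qquad I_l=\prod_{j=1}^k[-a_j(l),a_j(l)].$$

By (2.6) and monotonicity, the boxes $I_l$ increase to $\mathbb R^k$. Their volumes satisfy $|I_l|=O(l^k)$. Choose continuous functions $\psi_l$ with $1_{I_l}\le\psi_l\le1_{I_{l+1}}$, and let

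$$f=\sum_{l\ge1}2^{-l}\,\psi_l\Big/\!\int\psi_l.$$

The series converges uniformly, so $f$ satisfies (A1).

Put $L=\lceil\log_2n\rceil$, $l=\lceil L/J\rceil$ and $T_n=I_{3L+1}$. Then $P[X\notin T_n]\le n^{-3}$. Since $2^{Ji}\ge n$ for $i>l$,

$$a_j(3L+1)-a_j(l)\le3L\varepsilon\,b_j(n).$$

For large $n$ one also has $a_j(l)\ge b_j(n)$. Hence, for each $y\in T_n$, the set $I_l$ contains a box with sides $b_1(n),\dots,b_k(n)$ whose points $z$ satisfy $\|y-z\|_n\le k(3L\varepsilon+1)$. Consequently

$$ng_{n,A}(y)\ge nb_1(n)\cdots b_k(n)\,2^{-l}|I_{l+1}|^{-1}e^{-Ak(3L\varepsilon+1)}\ge n^{\delta/2}$$

for large $n$, and Lemma 6 applies. ∎

It remains to decide consistency for a given triple. This requires a maximal form of (1.5) in which the sample size is replaced by the expected number of observations in $U$.

**LEMMA 7.** *Let $0<\eta\le1$ and $t\ge1$. Let $\nu$ be a positive integer, and put $\mu=\nu P[X\in U]$. Then*

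$$P\big[\,|Z_{n,U}(F)|>3\eta\nu p_U(F)+3t\ \text{ for some }n\le\nu,\ F\in\mathcal F\,\big]\le C(\mu+\mu^{V+1})e^{-\eta t/8},$$

*where $C$ depends only on $\eta$ and $V$.*

PROOF. Let $S_n$ be the number of $i\le n$ with $X_i\in U$. If $\mu<1$, then $|Z_{n,U}(F)|\le\max(S_\nu,1)$. The event therefore requires $S_\nu\ge r=\lceil3t\rceil$, which has probability at most $\mu^r/r!\le e^e\mu e^{-t}$.

Let $\mu\ge1$. The maximal form of Bernstein's inequality shows that

$$\max_{n\le\nu}|S_n-ES_n|\le\eta\mu+t\tag{2.7}$$

outside an event of probability at most

$$2\exp\Big(-\frac{(\eta\mu+t)^2}{2\mu+\frac23(\eta\mu+t)}\Big)\le2e^{-\eta t/4}.$$

When (2.7) holds, $S_\nu\le2\mu+t$.

The successive observations with $X_i\in U$ are independent, with the conditional distribution $P_U$ of $(X,Y)$ given $X\in U$. Apply (1.5) to the first $r$ of them, for each $1\le r\le2\mu+t$. The exceptional events have total probability at most $8(2\mu+t)(4\mu+2t+1)^Ve^{-\eta t/4}$. Outside these events, and when (2.7) holds,

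$$|Z_{n,U}(F)|\le\eta S_nP_U(F)+t+|S_n-ES_n|P_U(F)\le3\eta\mu P_U(F)+3t.$$

Since $\mu P_U(F)=\nu p_U(F)$, the lemma follows. ∎

The regularity condition on the bandwidths is the following.

* **(R)** For some $0<\gamma<1$, each sequence $b_j(n)(\log n)^\gamma$, $n\ge2$, is nondecreasing.

Define

$$N_\lambda(y)=\min\{n\ge2:\ ng_{n,\lambda}(y)>1\}.\tag{2.8}$$

For $w(t)=e^{-\lambda t}$, this is the first sample size at which the expected total weight at $y$ exceeds the weight of one observation placed at $y$.

**THEOREM 3.** *Assume (A1)–(A3) and (R). Suppose that, for some $\lambda>0$, the function $w(t)e^{\lambda t}$ is bounded above and away from zero. Then $(W,f,b)$ is*

*(a) weakly consistent if and only if $nP[N_\lambda(X)>n]\to0$;*

*(b) strongly consistent if and only if $EN_\lambda(X)<\infty$;*

*(c) completely consistent if and only if $EN^2_\lambda(X)<\infty$.*

*If $W$ is only assumed to satisfy (1.3), each condition is necessary with $\lambda=\alpha$ and sufficient with $\lambda=A$.*

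PROOF. It is enough to prove the last sentence.

Let $2\le r\le n$ and $\kappa=(\log n/\log r)^\gamma$. By (R), $\|\cdot\|_n\le\kappa\|\cdot\|_r$, so Jensen's inequality gives $g_{n,\lambda}\ge g_{r,\lambda}^\kappa$. The case $r=2$ shows that $N_\lambda$ is finite and is bounded on every ball. Moreover $\kappa\log r\le\gamma\log n+(1-\gamma)\log r$, so

$$rg_{r,\lambda}(y)>1\quad\text{implies}\quad ng_{n,\lambda}(y)>(n/r)^{1-\gamma}.\tag{2.9}$$

In particular, $P[N_\lambda(X)>n]=P[ng_{n,\lambda}(X)\le1]$ for $n\ge2$. Necessity now follows from Lemma 2.

For sufficiency write $N=N_A$ and $\sigma=(1-\gamma)/2$. For $i\ge0$ put

$$q_i=2^iP[N(X)>2^i],\qquad U_i=\{2^i<N\le2^{i+1}\}.$$

The three conditions give, respectively,

$$q_i\to0,\qquad\sum_iq_i<\infty,\qquad\sum_i2^iq_i<\infty.\tag{2.10}$$

Fix $0<\eta\le1$, and choose a positive integer $d_0$ with $6C_0\sum_{d\ge d_0}2^{-\sigma d}\le\eta$. For $l>d_0$ and $2^l\le n<2^{l+1}$ let

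$$T_n=\{N\le2^{l-d_0}\}=\bigcup_{d=d_0}^{l-1}U_{l-1-d}.$$

These sets satisfy the hypothesis of Lemma 4, and $nP[X\notin T_n]\le2^{d_0+1}q_{l-d_0}\to0$. By (2.9), $ng_{n,A}\ge2^{2\sigma d}$ on $U_{l-1-d}$.

Put $\nu=2^{l+1}$. Let $\mathcal E_l$ be the union of the following events:

* one of $X_1,\dots,X_\nu$ lies outside $\{N\le2^{l-d_0}\}$;
* the event of Lemma 7 occurs with $U=U_{l-1-d}$ and $t=2^{\sigma d}$, for some $d_0\le d<l$.

In Lemma 7 one has $\mu\le2^{d+2}q_{l-1-d}$. Since the $q_i$ are bounded,

$$P(\mathcal E_l)\le2^{d_0+1}q_{l-d_0}+C'\sum_{d=d_0}^{l-1}q_{l-1-d}\,2^{(V+1)d}\exp(-\eta2^{\sigma d}/8).$$

The right side is the convolution of $(q_i)$ with a sequence that decreases faster than every geometric sequence. Hence the three cases of (2.10) give, respectively,

$$P(\mathcal E_l)\to0,\qquad\sum_lP(\mathcal E_l)<\infty,\qquad\sum_l2^lP(\mathcal E_l)<\infty.\tag{2.11}$$

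Let $l$ be large and suppose that $\mathcal E_l$ does not occur. Then Lemma 5 applies for every $2^l\le n<2^{l+1}$, with $a=6\eta$, and with $t_i=3\cdot2^{\sigma d}$ and $\Lambda_i=2^{2\sigma d}$ for $i=l-1-d$. It gives $\|\hat m_n-m_n^{T_n}\|_\infty\le14\eta$. By Lemma 4, for all large $l$,

$$P\Big[\max_{2^l\le n<2^{l+1}}\|\hat m_n-m\|_\infty>15\eta\Big]\le P(\mathcal E_l).$$

Since $\eta$ is arbitrary, (2.11) and the Borel–Cantelli lemma complete the proof. ∎

## 3. Comparisons and the normal density

The Laplace weight function $e^{-\|x\|}$, the logistic density and the hyperbolic secant all satisfy (1.3) with $\alpha=A$. With the $\ell^1$ norm, the first of these is a product of univariate Laplace weights. On the other hand, Lemma 1 excludes compactly supported, normal and Student weight functions, for every density satisfying (A1) and all bandwidths tending to zero. Its proof extends the familiar observation that, far from the data, a normal weight function reproduces the nearest response.

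The usual bandwidths are excluded too. By (2.4), no $b_j(n)$ can be $O((\log n)^{-1-\delta})$ with $\delta>0$. This rules out the order $n^{-1/(k+4)}$ discussed in [5]. These conclusions are specific to the error (1.2). For mean square error with respect to the distribution of $X$, Kohler, Krzyżak and Walk [14] retain the usual rates on an unbounded support under a moment condition.

Hansen's theorem [11] allows dependent data and gives rates on balls where $\inf f$ is of larger order than $(\log n/(nb^k))^{1/2}+b^2$. For the standard normal density such balls eventually have radius less than $(\log n)^{1/2}$, whereas the sample extends to about $(2\log n)^{1/2}$. Theorem 3 gives the following result on the whole space.

**COROLLARY 1.** *Let $f$ be the standard normal density on $\mathbb R^k$. Let $W$ satisfy (A2) with the Euclidean norm and with $w(t)e^t$ bounded above and away from zero. Let $b_j(n)=c_j(\log n)^{-1/2}$, and put $c=\min_jc_j$.*

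*(a) Complete consistency holds if and only if $c>1+2^{-1/2}$.*

*(b) Strong consistency holds if and only if $c>2^{-1/2}$.*

*(c) Weak consistency fails if $c<2^{-1/2}$. If every $c_j$ equals $2^{-1/2}$, it holds for $k=1$ and fails for $k\ge2$.*

PROOF. Condition (R) holds with $\gamma=\frac12$. Suppose that $c=c_1$, and put

$$L=\log n,\qquad\beta=L^{1/2}/c,\qquad\rho=c+\frac1{2c},\qquad g_n=g_{n,1},\qquad\pi_n=P[ng_n(X)\le1].$$

Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The function $\bar g(u)=Ee^{-\beta|u-Z|}$ is even and is nonincreasing for $u\ge0$. Also

$$g_n(y)\le\bar g(y_1)\le\exp(\beta^2/2-\beta|y_1|).\tag{3.1}$$

Hence, for some $a>0$ and all large $n$,

$$\pi_n\ge P[|Z|\ge\rho L^{1/2}]\ge aL^{-1/2}n^{-\rho^2/2}.\tag{3.2}$$

*Case $c>2^{-1/2}$.* Here $\rho>\max(1/c,\sqrt2)$. Take $1/c<\rho'<\rho$, and put $u=\rho'L^{1/2}>\beta$. For $\|y\|\le u$ let $v=\beta y/u$. Shifting the normal distribution by $v$ and applying Jensen's inequality gives

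$$g_n(y)\ge E\exp\big(-\beta\|y-v-X\|-v\cdot X-\tfrac12\|v\|^2\big)\ge\exp\big(-\beta u+\tfrac12\beta^2-\beta\sqrt k\big).$$

That is,

$$ng_n(y)\ge n^{(\rho-\rho')/c-o(1)}\qquad\text{uniformly for }\|y\|\le\rho'L^{1/2}.\tag{3.3}$$

Therefore $\pi_n\le n^{-\rho'^2/2+o(1)}$ for every such $\rho'$, and $\sum\pi_n<\infty$. Together with (3.2), this also shows that $\sum n\pi_n<\infty$ exactly when $\rho>2$. In the present case that means $c>1+2^{-1/2}$.

*Case $c<2^{-1/2}$.* Define $u_n$ by $P[|Z|\ge u_n]=1/n$. Then $u_n\sim(2L)^{1/2}$ and $\varphi(u_n)\sim u_n/(2n)$. From $\varphi(z)\le\varphi(u_n)e^{u_n|z-u_n|}$ it follows that

$$\bar g(u_n)\le\frac{2\varphi(u_n)}{\beta-u_n}=O(1/n).$$

By (3.1), $P[ng_n(X)\le\theta]\ge1/n$ for some $\theta$ and all large $n$. Lemma 2 excludes weak consistency.

*Case $c=2^{-1/2}$.* Now $\rho=\sqrt2$ and $n=e^{\beta^2/2}$. By (3.2), $\sum\pi_n=\infty$, so strong consistency fails.

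If $k\ge2$ and the $c_j$ are equal, rotational symmetry and (3.1) give $\pi_n\ge P[\|X\|\ge\beta]\ge1/n$. So weak consistency fails as well.

If $k=1$, then $g_n(u)=\bar g(u)\ge e^{\beta^2/2-\beta u}\Phi(u-\beta)$. At $u=\beta-2/\beta$ this gives $ng_n(u)\ge e^2\Phi(-2/\beta)>1$ for large $n$. Thus

$$n\pi_n\le nP[|Z|>\beta-2/\beta]=O(1/\beta)\to0,$$

and Theorem 3(a) applies. ∎

The lower of the two thresholds has a known counterpart. If $k=1$, $W(x)=e^{-|x|}$ and $x\ge\max_iX_i$, then

$$\hat m_n(x)=\sum_iY_ie^{\beta X_i}\Big/\sum_ie^{\beta X_i}.$$

This is a Gibbs average in Derrida's random energy model [6], whose critical point is $\beta=(2\log n)^{1/2}$. Limit laws for such sums of exponentials were obtained by Bovier, Kurkova and Löwe [4] and by Ben Arous, Bogachev and Molchanov [1]. Biroli and Mézard [2] found the same transition for a kernel density estimate at a single point, with dimension proportional to $\log n$.

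Those works treat one sum at a time. Theorem 3 treats all $x$ simultaneously, for any density satisfying (A1), and it separates the three modes of convergence.

Finally, the slow bandwidths lose nothing in order of magnitude over a natural class of regression functions. Let

$$\chi(x,y)=\frac{\|x-y\|}{(1+\|x\|^2)^{1/2}(1+\|y\|^2)^{1/2}}$$

be the chordal metric, which extends to $\mathbb R^k\cup\{\infty\}$ by $\chi(x,\infty)=(1+\|x\|^2)^{-1/2}$. Let $\mathcal M$ be the class of responses with $0\le Y\le1$ and $|m(x)-m(y)|\le\chi(x,y)$.

**COROLLARY 2.** *In the setting of Corollary 1, let $c_1=\dots=c_k>1+2^{-1/2}$. There is a constant $C$ such that, for every response in $\mathcal M$,*

$$\sum_nP\big[\|\hat m_n-m\|_\infty>C(\log n)^{-1/2}\big]<\infty.$$

*The order is optimal: for any estimates $\tilde m_n$,*

$$\liminf_n\ \sup_{\mathcal M}P\big[\|\tilde m_n-m\|_\infty\ge\tfrac15(\log n)^{-1/2}\big]\ge\tfrac12.$$

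PROOF. Take $2<\rho'<\rho$, and let $T_n$ be the ball of radius $\rho'L^{1/2}$ about the origin. It contains $B_\beta$. By (3.3), Lemma 6 applies, so it suffices to show that $\|m_n^{T_n}-m\|_\infty=O(1/\beta)$ uniformly over $\mathcal M$.

Let $\beta\ge2$ and $\|x\|\le\beta/4$. Then $f(y)\le f(x)e^{\beta\|y-x\|/4}$ for all $y$, and $f(y)\ge f(x)/e$ for $\|y-x\|\le1/\beta$. Hence

$$\int\|y-x\|\,Q^{T_n}_{n,x}(dy)\le C'\beta^k\int\|z\|e^{-3\beta\|z\|/4}\,dz=O(1/\beta).$$

Next let $\|x\|>\beta/4$. Apply (2.5) with $R=\beta/8$ and $H(R)=e^{2R^2}$. This gives

$$Q^{T_n}_{n,x}(B_R)\le2^kC_0e^{-\beta^2/32}.$$

For $y\notin B_R$ one has $\chi(x,y)\le1/\|x\|+1/\|y\|\le12/\beta$. The upper bound follows.

For the lower bound put $\delta_n=(1+4\log n)^{-1/2}$, and consider

$$m^{(0)}(x)=\tfrac12,\qquad m^{(1)}(x)=\tfrac12+\big(\delta_n-\chi(x,\infty)\big)^+.$$

Add to each the same independent uniform errors on $[-\frac14,\frac14]$. For large $n$ both responses belong to $\mathcal M$. The two functions agree for $\|x\|\le2(\log n)^{1/2}$, so the two samples coincide with probability tending to one. Since $\|m^{(1)}-m^{(0)}\|_\infty=\delta_n$, any estimate has error at least $\delta_n/2$ for one of the two responses with probability at least $\frac12-o(1)$. ∎

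Weight functions outside (A2) and unbounded responses are not treated here. When $\alpha<A$, the necessary and the sufficient conditions of Theorem 3 need not coincide.
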